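# Beyond the $\epsilon/\sqrt k$ Barrier: Optimal List Decoding from Untrusted Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Valiant showed that a distribution on $n$ elements can be learned from batches of $k$ samples, an $\epsilon$ fraction of them adversarial, to total variation error $\Theta(\eta+\epsilon/\sqrt k)$. Here $\eta$ bounds the deviation of the honest sources from the target. We show that a short list of guesses, or a few trusted samples, gets past this barrier, and we determine by how much. For every $\epsilon\in(0,1)$ and list size $L\ge 1.1/(1-\epsilon)-1$, the optimal error on large domains is
$$\Theta\Big(\min\Big\{1,\ \eta+\frac{\ln(1/(1-\epsilon))}{\sqrt{kt}}\Big\}\Big),\qquad t=\min\{k,\log_2(L+1)\}.$$
We attain it in time $n^{O(t)}\mathrm{poly}(k,1/\epsilon)$, and show that statistical query algorithms need an exponent of order $t$. The case $L=1$ is a polynomial time algorithm with optimal error, and the case $\epsilon\ge1/2$ handles a dishonest majority. These were the two open directions that Qiao and Valiant singled out. As the list grows, the error falls to a sharp threshold, $1-(1-\eta)(1-\epsilon)^{1/k}\approx\eta+\epsilon/k$, below which lists must be exponentially long in $n$. We also find the minimax error of a single estimate aided by trusted samples.

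## 1 Introduction

A keyboard vendor wants to know which words follow a given phrase. Millions of customers each report a few examples, and some of the reports are fabricated. The vendor also employs a small panel of testers whom it trusts. The panel is far too small to learn a distribution over the vocabulary, but it can choose among a few thousand candidate models. How good a model can the vendor obtain?

Without the panel, this is the problem of learning from untrusted batches, introduced by Qiao and Valiant [QV18]. If batches have size $k$ and an $\epsilon$ fraction are bad, the best possible error is of order $\epsilon/\sqrt k$. Subsequent algorithms have aimed at this benchmark.

An intermediate step of [QV18] suggests that the data contain more. Their Lemma 4.1 produces about $n^{k-1}$ candidates, one of which has error only $O(\epsilon/k)$. The extra accuracy is lost when a single candidate is selected. We show that $2^k$ candidates suffice, whatever the domain size, and we determine the whole trade-off between list size, accuracy and running time.

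### 1.1 Summary of Results

We use the model of [QV18]. The target $p$ is a distribution on $[n]$, with $n\ge2$. The input consists of $m$ batches in $[n]^k$, of which at least $(1-\epsilon)m$ are *good*. Good batches are independent. Each consists of i.i.d. draws from its own fixed distribution, within total variation distance $\eta\in[0,1)$ of $p$. An adversary sees the good batches, adds the others, and shuffles the result. The learner knows $\epsilon\in(0,1)$ and $\eta$.

The *error* of a list is the total variation distance from $p$ to its nearest member. Throughout,
$$\alpha=1-\epsilon,\qquad \lambda=\ln(1/\alpha).$$
Thus $\lambda\ge\epsilon$, and $\lambda=\Theta(\epsilon)$ when $\epsilon\le1/2$.

**Theorem 1.1.** *Let $L$ be an integer with $\alpha(L+1)\ge1.1$, let $t=\min\{k,\lfloor\log_2(L+1)\rfloor\}$, and let $\delta\in(0,1/2)$. Given $m\ge n^{Ct}\ln(k/(\epsilon\delta))/\epsilon^2$ batches, an algorithm running in time $\mathrm{poly}(m,k)$ returns at most $L$ distributions that, with probability at least $1-\delta$, have error*
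$$O\big(\eta+\lambda/\sqrt{kt}\big).$$
*With unlimited running time, $m\ge2^{Ct}n\ln(nk/(\epsilon\delta))/\epsilon^2$ batches suffice. Both $C$ and the constant in the error are absolute.*

Some condition on $L$ is needed: if $\alpha(L+1)\le1$, the adversary can imitate $L$ unrelated targets. Here are three special cases.

| Corruption | List size | Error | Time, up to $\mathrm{poly}(k,1/\epsilon)$ |
|---|---|---|---|
| $\epsilon\le0.45$ | $1$ | $O(\eta+\epsilon/\sqrt k)$ | $n^{O(1)}$ |
| $\epsilon\le0.45$ | $2^k$ | $O(\eta+\epsilon/k)$ | $n^{O(k)}$ |
| $\epsilon\ge1/2$ | $\lfloor1.1/\alpha\rfloor$ | $O(\eta+\sqrt{\ln(1/\alpha)/k})$ | $n^{O(\ln(1/\alpha))}$ |

The error is optimal for every list size up to exponential in $n$.

**Theorem 1.2.** *Let $L,t$ be as in Theorem 1.1, with $n\ge50\log_2(L+1)$. For an absolute constant $c>0$ and every $m$, no algorithm returning $L$ distributions guarantees error at most $c\min\{1,\eta+\lambda/\sqrt{kt}\}$ with probability $1/2$.*

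The improvement stops at $t=k$. We can locate this floor exactly.

**Theorem 1.3.** *Fix $k,\alpha,\eta$ and $\xi\in(0,1)$, and let $r^*=1-(1-\eta)\alpha^{1/k}$.*

1. *For every $n$ and all large $m$, error $r^*+\xi$ is achievable with probability $0.9$ by a list of size $O(k(2/\xi)^{k-1}/\alpha)$.*
2. *For every $m$, achieving error $r^*-\xi$ with probability $1/2$ requires lists of size $e^{\Omega(n)}$ as $n\to\infty$.*

The next result answers the vendor's question.

**Theorem 1.4.** *Suppose the learner also receives $s\ge k/\epsilon^2$ trusted samples from $p$, independent of the batches. For all large $m$, the minimax expected error of a single estimate is*
$$\Theta\Big(\min\Big\{1,\ \sqrt{\frac ns},\ \ \eta+\frac\lambda k+\Big(\frac{\lambda^2}{ks}\Big)^{1/4}\Big\}\Big).$$

In particular, for $\epsilon\le1/2$, a total of $k^3/\epsilon^2$ trusted samples gives one estimate with error $O(\eta+\epsilon/k)$ on a domain of any size.

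Finally, we give evidence that the exponent in Theorem 1.1 has the right order. A *statistical query* of tolerance $\tau$ to a distribution $A$ on batches specifies $\phi:[n]^k\to[-1,1]$ and receives $\mathbb E_A\phi$ up to additive error $\tau$.

**Theorem 1.5.** *For every $K\ge1$ there is $c>0$ such that the following holds for all large $n$. Let $\max\{1,\lambda\}\le t\le n^{1/4}$ and $K\lambda/\sqrt{kt}\le1/16$. Consider an algorithm that makes queries of tolerance $n^{-ct}$ to an arbitrary distribution $A\ge\alpha p^{\otimes k}$. If it returns at most $e^{c\sqrt n}$ distributions, with error at most $K\lambda/\sqrt{kt}$ with probability $1/2$, then it makes at least $e^{c\sqrt n}$ queries.*

To see where the rate comes from, take $2^t$ candidates at mutual distance $R$ and cut a batch into $t$ blocks. Play a knockout tournament in which block $j$ decides round $j$. On a good batch, the true candidate wins each match with probability $\frac12(1+\Omega(R\sqrt{k/t}))$, provided $R\sqrt{k/t}\le1$. It therefore wins the tournament with probability $2^{-t}e^{\Omega(R\sqrt{kt})}$. Bad batches dilute this by at most the factor $e^{-\lambda}$. Once $R\gg\lambda/\sqrt{kt}$, the truth wins more than its share of batches, and the least successful candidate can be discarded.

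The main difficulty is that there are exponentially many candidates. We replace the tournament by a betting game that they all play at once. A candidate's wealth after $t$ blocks is a polynomial of degree $2t$ in its description, so the game can be run on polynomials without enumerating the players.

### 1.2 Related Work

**Untrusted Batches.** The algorithms of [QV18] attain the optimal error for $L=1$ in time exponential in $n$ or in $k$. Chen, Li and Moitra [CLM20] obtained error $O(\eta+\epsilon\sqrt{\log(1/\epsilon)/k})$ in quasipolynomial time. Jain and Orlitsky [JO20] obtained it in polynomial time from an optimal number of batches.

Kamath, Majid, Moitra, Mouzakis and Ullman [KMM+26] give a sum-of-squares algorithm with that error. They also prove a statistical query lower bound for the logarithmic factor when good batches can be *replaced*. Theorem 1.1 removes the factor in the original model, where bad batches are only added. The same distinction is known for Gaussian means [DKS17, DKK+18]. All the batch results above assume an honest majority.

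**List Decodable and Semi-Verified Learning.** These frameworks come from [BBV08, CSV17]. Closest to our question is the work of Chen, Compton, Kane and Li [CCKL25], who introduced high-accuracy list decoding for the mean of a $d$-dimensional identity-covariance Gaussian. For $\alpha\le1/2$, they show that Euclidean error $r$ calls for lists of size $L=\exp(\Theta(\lambda^2/r^2))$. Their algorithm takes time $d^{O(\log L)}+\exp\exp(\tilde O(\log L))$.

Our rate has the same shape until it reaches the floor $r^*$, which has no Gaussian counterpart. Their proofs use Gaussian isoperimetry, Sudakov minoration and Hermite tensors. Ours apply to arbitrary discrete distributions in $\ell_1$, and our running time has no doubly exponential term.

**Techniques We Borrow.** Our pairwise tests use Scheffé sets [DL01]. Bounding a list by dividing the data among its members appears in [DKS18, CCKL25], and spending one block on each binary decision is familiar from online learning lower bounds [BPS09]. Reweighting a linear functional by polynomials comes from the rounding of convex hierarchies [BRS11, BKS17], and testing by betting is developed in [SV01]. The lower bounds use Shtarkov's normalized maximum likelihood [Sht87] and the correlation and moment matching methods of [FGR+17, DKS17]. Part 1 of Theorem 1.3 refines the slicing argument of [QV18].

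### 1.3 Future directions and discussion

**Fewer batches.** For $L=1$, our efficient algorithm uses polynomially many batches, whereas [JO20] needs a number linear in $n$. We have not tried to close this gap or to optimize our large constants.

**Other evidence of hardness.** Theorem 1.5 concerns statistical query algorithms only. A reduction from a standard average-case assumption, tight for every $t$, would complement it.

### 1.4 Organization of Paper

Section 2 proves Theorem 1.2. Section 3 analyzes the tournament, and Section 4 develops the betting algorithm and proves Theorem 1.1. Section 5 proves Theorems 1.3 and 1.4, and Section 6 proves Theorem 1.5. Two calculations are deferred to Appendix A.

### 1.5 Notation

We write $\Delta(p,q)=\frac12\|p-q\|_1$, and $p^{\otimes k}$ for the law of $k$ independent draws from $p$. Inequalities between measures are pointwise. The symbol $\tilde p$ denotes the source distribution of a good batch, and $e_y$ is a standard basis vector. For positive semidefinite $M$, let $\|Z\|_M=(Z^\top MZ)^{1/2}$. Running times count arithmetic operations.

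## 2 Information Theoretic Lower Bound

A distribution $A$ on batches *hides $p$ at level* $\alpha'>\alpha$ if $A\ge\alpha'\tilde p^{\otimes k}$ for some $\tilde p$ with $\Delta(p,\tilde p)\le\eta$. Then $m$ independent draws from $A$ can be generated by making each batch good with probability $\alpha'$. By Markov's inequality applied to the number of bad batches, the result is a legal input with probability at least
$$\frac{\alpha'-\alpha}{1-\alpha}. \tag{1}$$
This probability also tends to $1$ as $m\to\infty$.

For $d\le n/2$, identify $2d$ domain elements with $[d]\times\{\pm1\}$, and let $U$ be uniform on them. For $\sigma\in\{\pm1\}^d$ and $\beta\in(0,1/2]$, define
$$p_\sigma(i,z)=\frac{1+\beta z\sigma_i}{2d}.$$
Note that $\Delta(p_\sigma,p_{\sigma'})$ is $\beta/d$ times the Hamming distance between $\sigma$ and $\sigma'$.

**Lemma 2.1.** *One distribution hides all the $p_\sigma$ at level $\sqrt\alpha$, provided that*
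$$\beta\le\beta_d:=\min\Big\{\frac12,\ \max\Big\{\eta,\ \frac{\lambda}{2k},\ \frac{\lambda}{4\sqrt{k\max\{d,\lambda\}}}\Big\}\Big\}.$$

*Proof.* If $\beta\le\eta$, take $U^{\otimes k}$. Otherwise take the distribution proportional to $\max_\sigma p_\sigma^{\otimes k}$. It suffices to bound its normalizing constant by $e^{\lambda/2}$.

Let $Y_i$ be the number of occurrences of $(i,+1)$ in a batch minus the number of occurrences of $(i,-1)$, and let $Y=\sum_i|Y_i|$. Since $1+x\le e^x$, the normalizing constant is at most $\mathbb E_{U^{\otimes k}}e^{\beta Y}$. As $Y\le k$, this settles the case $\beta\le\lambda/(2k)$.

In the remaining case, $\mathbb EY\le\sqrt{kd}$ because $\mathbb EY_i^2=k/d$. Changing one symbol changes $Y$ by at most $2$. The bounded differences inequality gives
$$\mathbb Ee^{\beta Y}\le\exp\big(\beta\sqrt{kd}+\beta^2k/2\big)\le e^{\lambda/4+\lambda/32}.\qquad\blacksquare$$

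*Proof of Theorem 1.2.* Take $d=\lceil23\log_2(L+1)\rceil\le n/2$ and $\beta=\beta_d$. Since $\lambda\le\ln(L+1)\le d$, we have $\beta=\Omega(\min\{1,\eta+\lambda/\sqrt{kt}\})$.

Run the algorithm on draws from the hiding distribution. If it guarantees error $\beta/8$ with probability $1/2$, then by (1) it covers each $p_\sigma$ to that error with probability at least $\sqrt\alpha/4\ge\alpha/4$.

The $\sigma$ covered by any one distribution lie in a Hamming ball of radius $d/4$, which holds at most an $e^{-d/8}$ fraction of the cube. So the list covers a fraction at most $Le^{-d/8}<(L+1)^{-3}\le\alpha/4$, a contradiction. $\blacksquare$

## 3 An Information Theoretically Optimal Algorithm

In this section and the next, $C_1\ge16$ is a large absolute constant and $T$ is an integer with $C_1\lambda\le T\le k$. Put
$$\rho=\eta+\lambda/\sqrt{kT}\ \ge\ \epsilon/k.$$
Let $\Gamma$ be the set of distributions whose entries are multiples of $1/\lceil nk/\epsilon\rceil$. Every distribution is within $\ell_1$ distance $\rho$ of $\Gamma$, and $\ln|\Gamma|=O(n\ln(nk/\epsilon))$. We will use
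$$(1+4\lambda/T)^T\ge e^{2\lambda}=\alpha^{-2},\qquad \alpha(\alpha^{-2}-\epsilon/2)\ge1+\epsilon/2. \tag{2}$$

**Matches.** Let $b=\lfloor k/T\rfloor\ge k/(2T)$. For each pair of candidates, ordered arbitrarily as $q,q'$, define
$$S=\{y:q_y>q'_y\},\qquad \mathrm{mid}=(q(S)+q'(S))/2.$$
On a block of $b$ symbols, each symbol $y$ casts an independent $\pm1$ vote with mean $\mathbb I\{y\in S\}-\mathrm{mid}$. If $b$ is even, drop the last vote. Candidate $q$ wins if the majority is positive, and $q'$ wins otherwise.

**Scores.** Given an ordered tuple of $2^T$ candidates and a batch, play a knockout tournament, using the $j$th block and fresh votes for each match in round $j$. The probability that a candidate wins the tournament can be computed by dynamic programming. Its *score* is this probability averaged over all $m$ batches. The scores sum to $1$.

> **Algorithm 1: $\mathsf{Prune}(\mathcal L,R)$**
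>
> 1. Greedily find a maximal $\mathcal P\subseteq\mathcal L$ whose pairwise $\ell_1$ distances are at least $99R$.
> 2. If $|\mathcal P|<2^T$, return $\mathcal P$.
> 3. Score any $2^T$ members of $\mathcal P$. Delete one of lowest score from $\mathcal L$, and go to Step 1.

**Lemma 3.1.** *Suppose $m\ge2^{CT}n\ln(nk/(\epsilon\delta))/\epsilon^2$ for a large constant $C$. With probability $1-\delta$, the following holds for all $\mathcal L\subseteq\Gamma$ and $R\ge2\rho$. If $\mathcal L$ has a member within $\ell_1$ distance $R$ of $p$, then $\mathsf{Prune}(\mathcal L,R)$ has a member within $100R$.*

*Proof.* Apply Hoeffding's inequality and a union bound over the $|\Gamma|^{2^T}$ tuples, noting that $1/\alpha\le e^T$. With probability $1-\delta$, in every tournament, each candidate's winning probability averaged over the good batches is within $2^{-T}\epsilon/2$ of its expectation.

Let $q^*\in\mathcal L$ satisfy $\|q^*-p\|_1\le R$. Every good source has $\Delta(\tilde p,q^*)\le R$. In any match that $q^*$ plays, $q^*(S)$ is at least $99R/4$ from $\mathrm{mid}$. So on a good batch the votes are i.i.d., with mean at least $23R$ in favor of $q^*$. By Lemma A.1, it wins with probability at least
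$$\tfrac12\big(1+\tfrac14\min\{1,23R\sqrt b\}\big)\ge\tfrac12(1+4\lambda/T).$$
This holds conditionally on all earlier rounds, since those use other blocks.

By (2), $q^*$ wins the tournament on a good batch with probability at least $2^{-T}\alpha^{-2}$, and its score exceeds $2^{-T}$. It is therefore never deleted. At termination, maximality places a member of $\mathcal P$ within $99R$ of $q^*$. $\blacksquare$

Thus $\mathsf{Prune}(\Gamma,2\rho)$ returns fewer than $2^T$ distributions with error $O(\rho)$. Its running time is exponential in $n$ because $\Gamma$ is so large.

## 4 A Betting-Based Algorithm

We avoid enumerating $\Gamma$ by repeatedly improving a rough estimate. Let $C_2$ be another large absolute constant.

**Lemma 4.1.** *Suppose $m\ge n^{CT}\ln(k/(\epsilon\delta))/\epsilon^2$ for a large constant $C$. There is a $\mathrm{poly}(m,k)$ time procedure $\mathsf{Refine}(q,r)$, returning a subset of $\Gamma$, for which the following holds with probability $1-\delta$. For all $q\in\Gamma$ and $r\in\{2,1,\frac12,\dots\}$ with $r\ge C_2\rho$ and $\|p-q\|_1\le r$, the output has a member within $\ell_1$ distance $r/200$ of $p$.*

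### 4.1 Candidates as Boolean vectors

Fix $q$ and $r$. In this section the block length is
$$b=\min\{\lfloor k/T\rfloor,\lceil r^{-2}\rceil\}.$$
Set $w=r\sqrt b$, so that $\epsilon/k\le w\le3$. Let $\kappa=1/2000$ and $H=20n/\kappa$. The candidates are the vectors $q+r\theta$, with $\theta$ in
$$\mathcal G=\{\theta\in(\mathbb Z/H)^n:\|\theta\|_1\le1\}.$$
If $\|p-q\|_1\le r$, let $\theta^*\in\mathcal G$ be $(p-q)/r$ rounded toward zero. For $C_2\ge40/\kappa$, every good source $\tilde p$, and $p$ itself, satisfies
$$\|\tilde p-q-r\theta^*\|_1\le2\eta+rn/H\le\kappa r/10. \tag{3}$$

Encode $\theta$ by variables $z_{y,a}\in\{\pm1\}$, for $y\in[n]$ and integers $-H<a\le H$, where $z_{y,a}=1$ exactly when $\theta_y\ge a/H$. A *polynomial* is a multilinear polynomial in these variables, with products reduced using $z_{y,a}^2=1$. We write $P(\theta)$ for its value at the encoding of $\theta$. Let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|P(\theta)|$.

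The coordinate $\theta_y=\frac1{2H}\sum_az_{y,a}$ is a linear polynomial of norm $1$. The sign of $\theta_y-c$, for any real $c$, is a single variable or a constant (we take $\mathrm{sgn}\,0=1$). Hence the $\ell_1$ distance from $\theta$ to any fixed vector is a quadratic polynomial.

### 4.2 Betting on one block

For a block $x\in[n]^b$, let $Z=Z(x)=b^{-1/2}\sum_{i=1}^b(e_{x_i}-q)$. Call $(v,\Sigma)$ *admissible* if $v\in[-3,3]^n$, $\Sigma\succeq I$, and every diagonal entry of $\Sigma$ is at most $3$. For $\gamma\in(0,1]$, define
$$\psi_{v,\Sigma}(x)=\frac{1+\gamma\langle v,Z\rangle+\gamma^2Z^\top(vv^\top+2I)Z}{1+\gamma^2Z^\top\Sigma Z}.$$
This payoff is quadratic in $v$ and nonnegative on every block. Its mean responds almost linearly to a change in the source. We write $\mathbb E_{\tilde p}$ for expectation over $x\sim\tilde p^{\otimes b}$.

**Claim 4.2.** *There is an absolute constant $C_0\ge1$ such that, for admissible pairs:*

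1. *$0\le\psi_{v,\Sigma}(x)\le O(n)$, and $\psi_{v,\Sigma}(x)$ is $n^{O(1)}$-Lipschitz in $(v,\Sigma)$, uniformly in $x$.*
2. *$\mathbb E_q\psi_{v,\Sigma}\le1+11\gamma^2$.*
3. *If $\sqrt b\|\tilde p-q\|_1\le4$, then*
$$\big|\mathbb E_{\tilde p}\psi_{v,\Sigma}-\mathbb E_q\psi_{v,\Sigma}-\gamma\sqrt b\langle v,\tilde p-q\rangle\big|\le C_0\gamma^2\sqrt b\|\tilde p-q\|_1.$$

The proof is in Appendix A. Fix $\gamma=\kappa/(10C_0+5)$.

The algorithm simulates $J$ *reference blocks* from $q^{\otimes b}$. Let $\hat\psi_{v,\Sigma}$ be the average of $\psi_{v,\Sigma}$ over them. We require
$$|\hat\psi_{v,\Sigma}-\mathbb E_q\psi_{v,\Sigma}|\le\gamma^2w\quad\text{for all admissible }(v,\Sigma). \tag{4}$$
Admissible pairs lie in $[-3,3]^{n+n^2}$. By part 1 of the claim and Hoeffding's inequality on a net, $J=\mathrm{poly}(n,k,1/\epsilon)\ln(1/\delta)$ gives (4) for all $(q,r)$ at once, with probability $1-\delta/2$. The algorithm draws these blocks when it first needs them. In the analysis we regard them as fixed in advance and satisfying (4).

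Think of the functional $\nu$ below as averaging over candidates according to their wealth, and of $u_x$ as the factor by which wealth changes. We do not assume that $\nu$ is positive.

**Lemma 4.3.** *Let $\nu$ be a linear functional on polynomials of degree at most $2$, with $\nu(1)=1$. Define its guess to be $\bar\theta=(\nu(\theta_y))_{y\in[n]}$. From $\nu$ and a block $x$, one can compute in polynomial time a polynomial $u_x$ of degree at most $2$ with the following properties, where $c_0=\gamma\kappa/4$.*

1. *$\nu(u_x)=1$ and $\|u_x\|\le B$, for a fixed $B=O(n)$ with $B\ge2$.*
2. *If $\|\theta^*-\bar\theta\|_1\ge2\kappa$, then $u_x(\theta^*)\ge0$ for every $x$, and $\mathbb E_{\tilde p}u_x(\theta^*)\ge1+c_0w$ for every $\tilde p$ satisfying (3).*

*Proof.* Let $\chi_y$ be the linear polynomial $\mathrm{sgn}(\theta_y-\bar\theta_y)$. Applying $\nu$ entrywise, set
$$v=\chi-\nu(\chi),\qquad g=\nu(\langle\chi,\theta-\bar\theta\rangle)=\nu(\langle v,\theta\rangle),\qquad \Sigma=\nu(vv^\top)+2I.$$
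Here $v$ is a vector of polynomials, while $g$ and $\Sigma$ are numerical.

**Case 1: A riskless bet exists.** Check the following conditions in order, and use the first that applies.

- Some monomial $z$ of degree at most $2$ has $|\nu(z)|>2$. Take $P=1-\mathrm{sgn}(\nu(z))z$.
- $g\le\kappa$. Take $P=\langle\chi,\theta-\bar\theta\rangle-2\kappa$.
- $\Sigma\not\succeq I$. Use Gaussian elimination to find a unit vector $a$ with $a^\top\Sigma a<1$, and take $P=\langle a,v\rangle^2$.

In each case $\nu(P)\le-\kappa$. Also $P(\theta^*)\ge0$ under the hypothesis of part 2; in the second case this is because $P(\theta^*)=\|\theta^*-\bar\theta\|_1-2\kappa$. When the first condition fails, $|\bar\theta_y|\le2$ and $\|v_y\|\le3$. So $\|P\|=O(n)$ in all three cases.

Put $u_x=2+P/|\nu(P)|$. Then $\nu(u_x)=1$ and $\|u_x\|=O(n)$. Under the hypothesis of part 2, $u_x(\theta^*)\ge2\ge1+c_0w$.

**Case 2: None of the conditions applies.** Since $\chi_y^2=1$, we have $\Sigma_{yy}=3-\nu(\chi_y)^2\le3$. Hence $(v^*,\Sigma)$ is admissible, where $v^*=v(\theta^*)$. Substitute the polynomials $v$ into $\psi$ and put
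$$u_x=1+\tfrac12\Big[\psi_{v,\Sigma}(x)-\hat\psi_{v,\Sigma}+\gamma w\big(g-\langle v,\theta\rangle\big)\Big].$$

Because $\nu(v)=0$, applying $\nu$ to the numerator of $\psi_{v,\Sigma}(x)$ gives its denominator. Thus $\nu(\psi_{v,\Sigma}(x))=\nu(\hat\psi_{v,\Sigma})=1$, and $\nu(u_x)=1$.

The numerator has norm at most $1+3\gamma\|Z\|_1+11\gamma^2\|Z\|_1^2$, and the denominator is at least $1+\gamma^2\|Z\|_1^2/n$. Also $\|\langle v,\theta\rangle\|\le3n$ and $g\le6n$. So $\|u_x\|=O(n)$.

For nonnegativity, use $\psi\ge0$, $g\ge0$, $|\langle v^*,\theta^*\rangle|\le3$, part 2 of Claim 4.2, and (4):
$$u_x(\theta^*)\ge1-\tfrac12\big(1+11\gamma^2+\gamma^2w+3\gamma w\big)\ge0.$$

Finally, (3) gives $\sqrt b\|\tilde p-q\|_1\le(1+\kappa/10)w\le\min\{4,2w\}$. Part 3 of the claim and (4) yield
$$\begin{aligned}
2\big(\mathbb E_{\tilde p}u_x(\theta^*)-1\big)
&\ge\gamma wg+\gamma\sqrt b\langle v^*,\tilde p-q-r\theta^*\rangle-(2C_0+1)\gamma^2w\\
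&\ge\gamma w(\kappa-0.3\kappa-0.2\kappa)=2c_0w.\qquad\blacksquare
\end{aligned}$$

### 4.3 Compounding the bets

Let $D=n^{O(T)}$ be the number of nonconstant monomials of degree at most $2T$. A *state* is a vector $\mu\in[-1,1]^D$. We view it as a linear functional on polynomials of degree at most $2T$, with $\mu(1)=1$. Set
$$h=\epsilon/(2B^{2T}),\qquad Q=\lceil16D/(h\epsilon)\rceil.$$

> **Algorithm 2: $\mathsf{Refine}(q,r)$**
>
> Start from the state $\mu=0$ and repeat the following $Q$ times.
>
> 1. For each batch $x$, let $x^1,\dots,x^T$ be its first $T$ blocks and set $W_0^x=1$. For $j=1,\dots,T$, apply Lemma 4.3 to the functional $\nu(P)=\mu(W_{j-1}^xP)$. Record its guess, and set $W_j^x=W_{j-1}^xu_{x^j}$.
> 2. Let $F=\frac1m\sum_xW_T^x$, and let $f\in\mathbb R^D$ list its nonconstant coefficients.
> 3. Replace $\mu$ by $\mu+hf$, clip the entries to $[-1,1]$, and round them to multiples of $1/Q$.
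>
> For every recorded guess $\bar\theta$, output a point of $\Gamma$ nearest in $\ell_1$ to $q+r\bar\theta$.

*Proof of Lemma 4.1.* By induction, $W_j^x$ has degree at most $2j$, norm at most $B^j$, and $\mu(W_j^x)=1$. So every call to Lemma 4.3 is valid, $\mu(F)=1$, and $\|f\|_2\le B^T$. Nearest points of $\Gamma$ can be found by dynamic programming over the coordinates. The running time is therefore $\mathrm{poly}(m,k)$.

**Growth of wealth.** The choice of $b$ gives $w\ge\min\{1,C_2\lambda/(2T)\}$. Taking $C_1\ge4/c_0$ and $C_2\ge8/c_0$ ensures $c_0w\ge4\lambda/T$.

Fix $q,r$ as in the lemma, and fix a state $\mu$. For a batch $x$, define $V(x)=\prod_{j=1}^TV_j$. Here $V_j=u_{x^j}(\theta^*)$ if the $j$th guess is at $\ell_1$ distance at least $2\kappa$ from $\theta^*$, and $V_j=2$ otherwise. Then $0\le V(x)\le B^T$ for every batch, good or bad.

The $j$th functional depends only on the earlier blocks. On a good batch, Lemma 4.3 therefore gives $\mathbb E[V_j\mid x^1,\dots,x^{j-1}]\ge1+4\lambda/T$. By (2), $\mathbb EV\ge\alpha^{-2}$.

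**Concentration.** The average of $V$ over the good batches is at least $\alpha^{-2}-\epsilon/2$, except with probability $\exp(-\alpha m\epsilon^2/(2B^{2T}))$. There are $(2Q+1)^D$ rounded states, so the number of triples $(q,r,\mu)$ has logarithm $n^{O(T)}\ln(2k/\epsilon)$. With probability $1-\delta/2$, the bound holds for all triples, including those that the adversary leads the algorithm to visit. Since $V\ge0$ on bad batches, (2) gives
$$\frac1m\sum_xV(x)\ge1+\epsilon/2. \tag{5}$$

**Approximation guarantee.** Suppose no recorded guess is at distance less than $2\kappa$ from $\theta^*$. Then $W_T^x(\theta^*)=V(x)$ throughout the run. Let $\Phi\in\{\pm1\}^D$ list the values of the monomials at $\theta^*$. In every iteration, (5) gives
$$\langle f,\Phi-\mu\rangle=F(\theta^*)-\mu(F)\ge\epsilon/2.$$
As in the analysis of the perceptron, adding $hf$ decreases $\|\mu-\Phi\|_2^2$ by at least $h\epsilon-h^2B^{2T}=h\epsilon/2$. Clipping does not increase it, and rounding adds at most $4D/Q\le h\epsilon/4$. The squared distance starts at $D$, so it cannot fall by $h\epsilon/4$ in each of $Q$ iterations.

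Hence some guess has $\|\bar\theta-\theta^*\|_1<2\kappa$, and so $\|q+r\bar\theta-p\|_1\le3\kappa r$. The corresponding output is within $6\kappa r+\rho\le7\kappa r<r/200$ of $p$. $\blacksquare$

*Proof of Theorem 1.1.* If $C_1\lambda>k$, then $\lambda/\sqrt{kt}\ge1/C_1$ and any output suffices. Otherwise let $T=\max\{t,\lceil C_1\lambda\rceil\}\le k$. Either $t=k$ or $\lambda\le\ln(L+1)\le t+1$, so $T=O(t)$. Apply Lemmas 3.1 and 4.1 with failure probability $\delta/3$ each.

Start with $r=2$ and a list $\mathcal L$ containing any one point of $\Gamma$. While $r\ge C_2\rho$, set
$$\mathcal L\leftarrow\mathsf{Prune}\Big(\bigcup_{q\in\mathcal L}\mathsf{Refine}(q,r),\ r/200\Big),\qquad r\leftarrow r/2.$$
Each step keeps $|\mathcal L|<2^T$ and, by the two lemmas, keeps a member within $\ell_1$ distance $r$ of $p$. After $O(\ln(2k/\epsilon))$ steps, some member is within $C_2\rho$. With unlimited time, $\mathsf{Prune}(\Gamma,2\rho)$ gives the same conclusion from the smaller number of batches. If $T=t$, then $|\mathcal L|\le L$ and we are done.

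If $T>t$, then $t<C_1\lambda\le k$ and $L+1<2^{t+1}\le2^T$. Let
$$R=C_2\rho+\sqrt{t/k}=O(\eta+\lambda/\sqrt{kt}).$$
Run $\mathsf{Prune}(\mathcal L,R)$ once more, with $L+1$ in place of $2^T$ and a different score. A candidate now wins a batch if, against every rival, the fraction of the whole batch lying in $S$ is strictly on its own side of $\mathrm{mid}$. Each batch has at most one winner. A candidate's score is the fraction of batches it wins.

As in Lemma 3.1, a candidate within $R$ of $p$ has margin $23R$ in each comparison. It fails to win a good batch with probability at most $L\exp(-2k(23R)^2)\le0.01$. By the same union bound over tuples, with probability $1-\delta/3$ its score is always at least $0.98\alpha>1/(L+1)$. It is never deleted, so the final list has size at most $L$ and error $O(R)$. $\blacksquare$

## 5 The Exact Threshold and Trusted Samples

*Proof of Theorem 1.3.* Write $a=\alpha^{1/k}$.

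**Above the threshold.** Let $\xi'=\xi/2$. Let $A$ and $G$ be the empirical distributions of all batches and of the good batches, so $A\ge\alpha G$. For a prefix $x$ of length less than $k$, let $A_x$ and $G_x$ be the conditional distributions of the next symbol. The algorithm picks $\lceil10/(\alpha\xi'^{\,k-1})\rceil$ random input batches and outputs $A_x$ for each of their $k$ proper prefixes.

Call a symbol $y$ *heavy* after $x$ if $aG_x(y)>A_x(y)$. Call $x$ *clean* if its heavy symbols have $G_x$-mass at most $\xi'$. A batch cannot consist of $k$ successive heavy symbols, since multiplying the inequalities would contradict $A\ge\alpha G$. So a prefix of $k-1$ heavy symbols is clean. After any unclean prefix, the next symbol is heavy with $G$-probability above $\xi'$. Hence a batch drawn from $G$ has a clean prefix with probability at least $\xi'^{\,k-1}$.

Let $\bar G$ be the average of the laws of the good batches. Each $\bar G_x$ is a mixture of good sources, so $\Delta(\bar G_x,p)\le\eta$. For prefixes of any fixed length, the triangle inequality gives $\mathbb E_{x\sim G}\Delta(G_x,\bar G_x)\le2\Delta(G,\bar G)$. Moreover, $\mathbb E\Delta(G,\bar G)\le\sqrt{n^k/(\alpha m)}$. So for large $m$, with probability $0.99$, at least an $\alpha\xi'^{\,k-1}/2$ fraction of all batches have a clean prefix $x$ with $\Delta(G_x,p)\le\eta+\xi'$.

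The algorithm picks such a batch with probability at least $1-e^{-5}$. For its prefix $x$,
$$1-\Delta(p,A_x)=\sum_y\min\{p_y,A_x(y)\}\ge a\sum_{y\text{ not heavy}}\min\{p_y,G_x(y)\}\ge a(1-\eta-2\xi').$$
Thus $\Delta(p,A_x)\le r^*+\xi$.

**Below the threshold.** Choose $a'\in(a,1)$ with $a'\le a+\xi/4$. Let $p$ be uniform on a random set $S\subseteq[n]$ of size $N=\lceil(1-\eta)a'n\rceil$. Let $\tilde p$ spread mass $1-\eta$ uniformly on $S$ and mass $\eta$ uniformly on its complement. For large $n$, every entry of $\tilde p$ is at most $1/(a'n)$. So the uniform distribution on $[n]^k$ hides every such $p$ at level $a'^{\,k}>\alpha$.

For fixed $q$, we have $1-\Delta(p,q)=\sum_{y\in S}\min\{q_y,1/N\}$. Its mean is at most $N/n\le1-r^*+\xi/2$ for large $n$. By Hoeffding's inequality for sampling without replacement, $\Delta(p,q)\le r^*-\xi$ has probability at most $e^{-\xi^2N/2}$. By (1), a successful algorithm needs
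$$Le^{-\xi^2N/2}\ge\frac{a'^{\,k}-\alpha}{2(1-\alpha)}.\qquad\blacksquare$$

*Proof of Theorem 1.4.* Put $\tau=(\lambda^2/(ks))^{1/4}$ and $d_*=\lceil\lambda\sqrt{s/k}\rceil$. The assumption on $s$ gives $\lambda\sqrt{s/k}\ge\max\{1,\lambda\}$. Hence $\lambda/\sqrt{kd_*}$ and $\sqrt{d_*/s}$ are both $\Theta(\tau)$.

**Upper bound.** The empirical distribution of the trusted samples has expected error $O(\min\{1,\sqrt{n/s}\})$. For the last expression in the minimum, we may assume $\lambda\le k$. Apply Theorem 1.1 with $L+1=2^{4\min\{d_*,k\}}$ and sufficiently small $\delta$. This gives a list with expected error $O(\eta+\lambda/k+\tau)$.

The minimum distance estimate [DL01] uses $s$ samples to select a member whose expected error is at most three times the error of the list, plus $O(\sqrt{\ln(L+1)/s})$. The last term is $O(\tau)$.

**Lower bound.** Use the family of Section 2 with $\beta=\min\{\beta_d,\sqrt{d/(8s)}\}$, and draw the batches from the hiding distribution. They carry no information about $\sigma$, and they form a legal input with probability tending to $1$.

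If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between the laws of the trusted samples is at most $4s\beta^2/d\le1/2$. By Pinsker's inequality, any guess for a coordinate of a uniformly random $\sigma$ errs with probability at least $1/4$. Rounding an estimate to the nearest $p_\sigma$ at most doubles its error, so every estimate has expected error $\Omega(\beta)$. This is Assouad's argument.

Taking $d=\lfloor n/2\rfloor$ gives $\Omega(\min\{1,\sqrt{n/s},\eta+\lambda/k\})$. Taking $d=\min\{d_*,\lfloor n/2\rfloor\}$ gives $\Omega(\min\{1,\sqrt{n/s},\tau\})$. The larger of these bounds proves the theorem. $\blacksquare$

## 6 Statistical Query Lower Bound

We hide biased bits inside a distribution whose low-degree moments are those of unbiased bits. Densities and Fourier coefficients refer to the uniform measure on $\{\pm1\}^k$.

**Lemma 6.1.** *There is an absolute constant $C_3\ge1$ with the following property. Let $\beta\in(0,1/2]$, and let $\ell\ge0$ be an integer with $C_3\beta\sqrt{k\ell}\le\lambda$. Then there is a probability density $a$ such that*
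$$a(z)\ge\alpha\prod_{j=1}^k(1+\beta z_j),\qquad \hat a(S)=0\ \text{ for }1\le|S|\le\ell,\qquad \|a-1\|_2\le2e^{\beta^2k/2}.$$

*Proof.* Let $\pi_y$ be the product measure with coordinate means $y\in[0,1/2]$. Hypercontractivity [OD14, Chapter 10] implies that every polynomial $P$ of degree at most $\ell$ satisfies $\mathbb E_{\pi_y}P^2\le e^{O(\ell)}(\mathbb E_{\pi_y}|P|)^2$, uniformly in $y$.

For $P\ne0$, let $\pi$ be the distribution proportional to $|P|\pi_y$. By Jensen's inequality, $\mathrm{KL}(\pi\|\pi_y)=O(\ell)$. Hoeffding's lemma and the variational formula for KL divergence give
$$\frac{d}{dy}\ln\mathbb E_{\pi_y}|P|=\frac{\mathbb E_\pi\sum_j(z_j-y)}{1-y^2}\le\frac43\sqrt{2k\,\mathrm{KL}(\pi\|\pi_y)}\le C_3\sqrt{k\ell}.$$
Integrating from $0$ to $\beta$ shows that $\alpha\mathbb E_{\pi_\beta}|P|\le\mathbb E_{\pi_0}|P|$.

Let $f=\alpha\prod_j(1+\beta z_j)$. The functional $P\mapsto\mathbb E_{\pi_0}[fP]$ thus has norm at most $1$ on the subspace of $L^1(\pi_0)$ consisting of polynomials of degree at most $\ell$. By the Hahn–Banach theorem, it agrees there with $P\mapsto\mathbb E_{\pi_0}[gP]$ for some $g$ with $|g|\le1$.

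Take $a=1+f-g$. Then $a\ge f$, and $a-1$ is orthogonal to all polynomials of degree at most $\ell$. Finally, $\|a-1\|_2\le1+(1+\beta^2)^{k/2}$. $\blacksquare$

*Proof of Theorem 1.5.* Take $d=\lfloor n/2\rfloor$, $\beta=8K\lambda/\sqrt{kt}$ and $\ell=\lfloor t/(8KC_3)^2\rfloor$, so that Lemma 6.1 applies. Let $A_\sigma$ have density
$$a_\sigma\big((i_1,z_1),\dots,(i_k,z_k)\big)=a(z_1\sigma_{i_1},\dots,z_k\sigma_{i_k})$$
with respect to $U^{\otimes k}$. Then $A_\sigma\ge\alpha p_\sigma^{\otimes k}$, and
$$\mathbb E_{U^{\otimes k}}[(a_\sigma-1)(a_{\sigma'}-1)]=\sum_{|S|>\ell}\hat a(S)^2\big(\langle\sigma,\sigma'\rangle/d\big)^{|S|}.$$

A random choice gives a family $\mathcal S$ of $\lfloor e^{\sqrt d/8}\rfloor$ sign vectors with pairwise $|\langle\sigma,\sigma'\rangle|\le d^{3/4}$. Put $V=4e^{64K^2t}$ and $\vartheta=d^{-(\ell+1)/4}$. Since $\lambda\le t$, the correlation above is at most $V$ when $\sigma=\sigma'$. For distinct members of $\mathcal S$, its absolute value is at most $V\vartheta$. For small $c=c(K)$ and large $n$, the tolerance $\tau=n^{-ct}$ satisfies $\tau^2\ge2V\vartheta$.

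Suppose a query's expectation differs by more than $\tau$ from its expectation under $U^{\otimes k}$ for $J$ members of $\mathcal S$. Summing these differences with the appropriate signs and applying Cauchy–Schwarz gives $J^2\tau^2\le V(J+J^2\vartheta)$. Hence $J\le1/\vartheta=e^{o(\sqrt n)}$.

Answer each query as for $U^{\otimes k}$. After $e^{c\sqrt n}$ queries, with $c$ small enough, these answers remain valid for all but an $o(1)$ fraction of $\mathcal S$. The targets $p_\sigma$, for $\sigma\in\mathcal S$, are more than $\beta/4$ apart. So each output covers at most one of them to error $\beta/8=K\lambda/\sqrt{kt}$. For a random $\sigma\in\mathcal S$, the algorithm succeeds with probability $o(1)$. $\blacksquare$

## A Technical Lemmas

**Lemma A.1.** *Let $b'$ be the largest odd integer at most $b$. The majority of $b'$ i.i.d. signs of mean $y\ge0$ is positive with probability at least $\frac12(1+\frac14\min\{1,y\sqrt b\})$.*

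*Proof.* Write $b'=2j+1\ge b/2$, and let $M(y)$ be the expected sign of the majority. Then $M(0)=0$ and
$$M'(y)=b'\binom{2j}{j}4^{-j}(1-y^2)^j\ge0.$$
We have $\binom{2j}j4^{-j}\ge1/\sqrt{2b'}$. For $y\le1/\sqrt b$, also $(1-y^2)^j\ge1-j/b\ge1/2$. So $M'\ge\sqrt b/4$ on $[0,1/\sqrt b]$, and the lemma follows by integration. $\blacksquare$

*Proof of Claim 4.2.* Let $M=vv^\top+2I$. Its diagonal entries are at most $11$. By the triangle inequality, both $\|Z\|_M$ and $\|Z\|_\Sigma$ are at most $4\|Z\|_1$.

**Part 1.** The numerator of $\psi$ is positive because $1+a+a^2>0$ for every real $a$. The denominator is at least $1+\gamma^2\|Z\|_2^2$, and $|\langle v,Z\rangle|\le3\sqrt n\|Z\|_2$. Hence $\psi=O(n)$. The same bounds give $|\partial\psi/\partial v_y|\le1+6\sqrt n$ and $|\partial\psi/\partial\Sigma_{yy'}|\le\psi$. The admissible pairs form a convex set, so the Lipschitz bound follows.

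**Part 2.** The function $\psi$ is at most its numerator. Under $q$, we have $\mathbb EZ=0$ and $\mathbb E\|Z\|_M^2\le\sum_yq_yM_{yy}\le11$.

**Part 3.** Put $a=\gamma\langle v,Z\rangle$, $\omega=\gamma\|Z\|_M$ and $\sigma=\gamma\|Z\|_\Sigma$. Each is $4\gamma$-Lipschitz in $Z$ with respect to $\ell_1$, and $|a|\le\omega$. Since $\mathbb E_{\tilde p}a-\mathbb E_qa=\gamma\sqrt b\langle v,\tilde p-q\rangle$, it remains to bound the change in the mean of
$$\varphi(Z)=\frac{1+a+\omega^2}{1+\sigma^2}-1-a.$$
Its partial derivatives in $a$, $\omega$ and $\sigma$ have absolute values at most $\sigma$, $2\omega$ and $2\sigma+\omega+\omega^2$, respectively. Let $\zeta(Z)=\|Z\|_M+\|Z\|_\Sigma$. The local $\ell_1$ Lipschitz constant of $\varphi$ at $Z$ is therefore $O(\gamma^2(1+\zeta(Z)^2))$.

Switch the laws of the $b$ symbols from $q$ to $\tilde p$ one at a time. At a given switch, let $Z_0$ be the contribution to $Z$ of the other $b-1$ symbols. The remaining symbol contributes a vector of $\ell_1$ norm at most $2/\sqrt b$. Along the segment from $Z_0$ to $Z$, we thus have $\zeta\le\zeta(Z_0)+16$. Since the entries of $\tilde p-q$ sum to zero, the switch changes $\mathbb E\varphi$ by at most
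$$\|\tilde p-q\|_1\,\mathbb E\max_y\Big|\varphi\Big(Z_0+\frac{e_y-q}{\sqrt b}\Big)-\varphi(Z_0)\Big|
\le\|\tilde p-q\|_1\cdot O\Big(\frac{\gamma^2}{\sqrt b}\Big)\big(1+\mathbb E\zeta(Z_0)^2\big).$$

Now $\|\mathbb EZ_0\|_1\le\sqrt b\|\tilde p-q\|_1\le4$. Independence of the symbols gives
$$\mathbb E\|Z_0\|_M^2\le\|\mathbb EZ_0\|_M^2+\max_yM_{yy}=O(1),$$
and the same holds for $\Sigma$. Each switch therefore costs $O(\gamma^2\|\tilde p-q\|_1/\sqrt b)$. Summing over the $b$ switches proves the claim. $\blacksquare$
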